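# Joint Energy Storage Management and Load Scheduling: The Gap to $T$-Slot Look-Ahead for Large Batteries and Long Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a residential site with renewable generation, a battery that wears with use, and deferrable non-interruptible loads, under arbitrary inputs. Li and Dong stated that a real-time policy comes within $O(T/B)$ of the $T$-slot look-ahead cost, where $B$ is the battery capacity. We show that no real-time policy meets this bound in general, even for $T=2$, and we prove a replacement. Suppose that demand is bounded, that deferrable loads finish within $h$ slots after their arrival slot, and that every schedule can be served without the battery. Let the controller see $w\ge0$ slots ahead. For large $B$ and a long horizon, we give a deterministic algorithm with gap $O(T/B)+O(h/(h+w))$ on every sample path. The coefficient of the second term is governed by battery wear and power rating, and does not depend on capacity. We prove lower bounds for randomized policies that match the storage, wear and rating terms up to absolute constants. The match holds for long frames and large batteries, with equal charge and discharge ratings, moderate wear with linear usage cost, a wide price range, ample grid supply, and no delay penalty.

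## I. Introduction

A household can lower its energy bill by storing energy and by postponing loads. Both decisions depend on future prices and renewable output, whose statistics may be unknown and non-stationary. It is then natural to compare a controller, on every sample path, with a planner that sees each frame of $T$ slots in advance.

For storage alone, Lyapunov optimization gives a gap of order $1/B$ under stationary inputs [3], [4]. Neely introduced the $T$-slot look-ahead comparison for arbitrary inputs [2], and Li and Dong applied it to storage [5], [6]. Liang and Modiano proved regret–backlog trade-offs and lower bounds for related adversarial network models [7]. Other work on storage treats competitive ratios [8], regret against fixed policy classes [9], and regret under i.i.d. prices [10].

For joint storage and scheduling, Lechowicz *et al.* obtain optimal competitive ratios for divisible demand without rate limits [11]. The closest work is that of Li and Dong [1], whose model includes rate limits, battery wear, non-interruptible loads and delay requirements. Their Theorem 1 states a long-run gap of at most $GT/V$, where $G$ is independent of $B$ and $V$ grows linearly in $B$. They conclude that a large battery makes their algorithm equivalent to look-ahead.

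In smoothed online optimization, a forecast of $w$ slots is known to give a loss of order $1/w$, by restarting a finite-horizon plan at regular times [12], [13]. Christou *et al.* study the limits of look-ahead in online batching [14]. These results do not say how a forecast interacts with a large battery.

In this paper, we bound the gap in the model of [1] from both sides. Under the conditions of Corollary 2, the optimal long-run gap is

$$
\Theta\!\left(\frac{PU^2T}{B}+\frac{h}{h+w}\left(\kappa+P\bar L\,\frac{h}{h+r}\right)\right). \tag{1}
$$

Here $P$ is the highest price, $\bar L$ is the peak undelayed demand, and $U$ is the smaller of $\bar L$ and the battery rating. The quantity $\kappa$ is the wear cost of storing and returning energy $\bar L$, and $r$ is the rating divided by $\bar L$, rounded up. Our results compare with [1] as follows.

1. The bound of [1, Theorem 1] is unattainable in general (Corollary 1). Wear and a finite rating each leave a gap that capacity does not remove.
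2. Theorem 1 gives a valid bound for general convex usage and delay costs, under assumptions A1–A3 below and a minimum capacity. The case $w=0$ uses only the information allowed in [1]. The average delay constraint holds exactly, whereas [1] meets it up to a margin.
3. Without deferrable loads, our long-run bound is at most $(T+2)/(4T)$ times the one stated in [1]. With deferrable loads, the forecast length needed for a given scheduling gap does not grow with $T$ or $B$.
4. Theorem 2 gives a lower bound for each term of (1).

Sections II and III give the model and the problem. Section IV presents the algorithm, Section V analyzes it, and Section VI concludes. Proofs are in the appendices.

*Notation:* We write $[z]^+=\max\{z,0\}$. A bar over a sequence denotes its average over the slots $t=0,\dots,T_o-1$.

## II. System Model

### A. Load Scheduling

The load arriving in slot $t$ needs energy $\rho_t\ge0$ in each of $\lambda_t$ consecutive slots. On arrival it is given a delay $d_t\in\{0,\dots,d_t^{\max}\}$. It is *deferrable* if $d_t^{\max}\ge1$. Its *window* is $\{t,\dots,t+d_t^{\max}+\lambda_t-1\}$. A delay vector $d$ produces the demand

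$$
L_t(d)=\sum_{\tau}\rho_\tau\,1\{\tau+d_\tau\le t<\tau+d_\tau+\lambda_\tau\}.
$$

We require $\bar d\le d^{\max}$ and charge $\alpha C_d(\bar d)$, where $\alpha>0$ and $C_d$ is convex and non-decreasing with finite slope. Delays are integers, so we may take $T_od^{\max}$ to be an integer. Rounding it down changes neither this constraint nor the frame constraints below.

### B. Energy Sources and Storage

Slot $t$ has renewable output $S_t\ge0$ and price $P_t\in[P_{\min},P]$, with $P_{\min}\ge0$ and $P>0$. At most $E_{\max}$ can be bought per slot. The net flow into the battery is $x_t$, and

$$
B_{t+1}=B_t+x_t\in[B_{\min},B_{\max}],\qquad B=B_{\max}-B_{\min}. \tag{2}
$$

The charge and discharge ratings are $R,D>0$, and $\Gamma_u=\max\{R,D\}$. Each slot incurs the entry cost

$$
e(x_t)=C_{\rm rc}1\{x_t>0\}+C_{\rm dc}1\{x_t<0\}.
$$

The usage cost is $C_u(\overline{|x|})$, where $C_u$ is convex and non-decreasing with slope at most $c_u$ on $[0,\Gamma_u]$.

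### C. Supply and Demand Balance

Renewable energy serves the demand first. Hence

$$
-\min\{D,[L_t-S_t]^+\}\le x_t\le\min\{R,\ E_{\max}+S_t-L_t\}, \tag{3}
$$

and the purchase is $E_t=[L_t+x_t-S_t]^+$. In the variables of [1], $x_t=Q_t+S_{r,t}-D_t$, and $E_t$ is the smallest purchase that realizes $x_t$.

The inputs are arbitrary, subject to the following assumptions.

- **A1.** The undelayed demand satisfies $L_t(0)\le\bar L$, where $\bar L>0$.
- **A2.** All windows lie in the horizon, and each deferrable load has $d_t^{\max}+\lambda_t-1\le h$ for an integer $h\ge0$.
- **A3.** $L_t(d)\le S_t+E_{\max}$ for all $t$ and $d$.

A3 says that leaving the battery idle is always feasible, which the control rule of [1] also needs. The case $h=0$ means that no load is deferrable. We put

$$
U=\min\{\bar L,D\},\qquad \kappa=C_{\rm rc}+C_{\rm dc}+2c_u\bar L .
$$

No delay exceeds $h$. Therefore the demand in any $j$ consecutive slots is at most $(j+h)\bar L$. For the same reason, whenever $d'\le d$ componentwise,

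$$
0\le\sum_{t<s}\big(L_t(d')-L_t(d)\big)\le h\bar L\qquad\text{for all }s. \tag{4}
$$

## III. Joint Energy Storage Management and Load Scheduling: Problem Formulation

The control problem is

$$
\textbf{P1:}\quad \min_{d,x}\ u=\frac1{T_o}\sum_t\big(P_tE_t+e(x_t)\big)+C_u(\overline{|x|})+\alpha C_d(\bar d)
$$

subject to (2), (3) and $\bar d\le d^{\max}$. A *$w$-causal* policy knows, in slot $t$, the exact inputs of all slots up to $t+w$. Real-time policies in the sense of [1] have $w=0$.

### A. The Look-Ahead Benchmark

Let $T_o=MT$, and divide the horizon into $M$ frames of $T$ slots. Consider all plans that satisfy (3) and, in each frame,

$$
\sum x_t=0,\qquad \sum d_t\le Td^{\max}. \tag{5}
$$

Evaluate the objective of P1 on each frame and average over the frames. The minimum, with all inputs known, is denoted by $u_T^{\rm LA}$.

This is the benchmark in the proof of [1, Theorem 1], with target level change $\Delta_u=0$. We drop its capacity constraint and allow loads to cross frames, which can only lower it. A target $\Delta_u\ne0$ lowers the benchmark by at most $P|\Delta_u|/T_o$. Indeed, (5) can be restored by shrinking charges or by replacing discharges with purchases.

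### B. Problem Modification

A *relaxed plan* $(d,x)$ ignores (2) and the average delay constraint, and replaces the lower bound in (3) by $x_t\ge-\min\{D,L_t\}$. Its *intake* in slot $t$ is $y_t=L_t+x_t\in[0,S_t+E_{\max}]$, and the purchase cost is the convex function

$$
\phi_t(y_t)=P_t[y_t-S_t]^+.
$$

The *drawdown* of a sequence $z$ is the maximum of $-\sum_{t\in I}z_t$ over all intervals $I$, including the empty one. It is subadditive, and it does not increase when entries increase.

A relaxed plan with small drawdown can be followed by a real battery. Given a capacity $b$, a level $\beta_0\in[0,b]$ and a demand $\tilde L_t=L_t(\tilde d)$, define $\beta_{t+1}=\beta_t+\tilde x_t$ with

$$
\tilde x_t=\begin{cases}\min\{x_t,\ b-\beta_t,\ E_{\max}+S_t-\tilde L_t\},&x_t\ge0,\\ -\min\{-x_t,\ \beta_t,\ [\tilde L_t-S_t]^+\},&x_t<0.\end{cases} \tag{6}
$$

**Lemma 1.** *Let $(d,x)$ be a relaxed plan, and let $x+o$ have drawdown at most $b$ for some sequence $o\ge0$. Then $\tilde x_t$ lies between $0$ and $x_t$, the plan $(\tilde d,\tilde x)$ satisfies (3), and $\beta_t\in[0,b]$. The purchases $\tilde E_t$ of this plan satisfy*

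$$
\sum_t[\tilde E_t-E_t]^+\le b-\beta_0+\sum_t o_t+\sum_t[\tilde L_t-L_t]^+ .
$$

*Proof:* See Appendix A.

## IV. Joint Energy Storage Management and Load Scheduling: Real-Time Algorithm

The algorithm cuts time into blocks, computes a relaxed plan for each block, and executes it through (6). Planning in blocks follows [12], [13]. The new step is the choice of the cuts.

### A. Block Boundaries

Let $q=\max\{1,\lfloor(w+1)/(4h)\rfloor\}$ if $h\ge1$, and let $q=1$ if $h=0$. If $q=1$, each slot is a block, and we set $n=1$.

If $q\ge2$, we set $n=4hq$. Divide time into *periods* of $2hq$ slots, each made of $q$ *cells* of $2h$ slots. Let $\pi_t$ be the marginal cost of intake at level $R$:

$$
\pi_t=\begin{cases}0,&R<S_t,\\ P_t,&S_t\le R<S_t+E_{\max},\\ \infty,&\text{otherwise.}\end{cases}
$$

In each complete period, choose a cell whose smallest $\pi_t$ is largest, and cut at its midpoint. Blocks are the intervals between cuts. Each has at most $n\le w+1$ slots. At the start of a block, the forecast covers the period that contains the next cut, or else the rest of the horizon. Thus the block and its inputs are known.

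A plan *respects the cuts* if every load whose window is not inside one block has delay zero. The demand of such a plan in a block depends only on the delays chosen in that block.

### B. Virtual Queues

We treat the two costs of time averages with auxiliary variables, as in [1], [2]. Define

$$
F_u=C_u,\qquad F_d(a)=\alpha C_d(a)+P\bar L[a-d^{\max}]^+ .
$$

Put $\Gamma_d=h$, and let $c_d$ bound the slope of $F_d$ on $[0,h]$. Let $a_{u,t}=|x_t|$ and $a_{d,t}=d_t$ be the planned values. Fix $\epsilon>0$. For $i=u,d$, start from $H_{i,0}=0$ and set

$$
\gamma_{i,t}\in\arg\min_{0\le\gamma\le\Gamma_i}\big(F_i(\gamma)-H_{i,t}\gamma\big),\qquad
H_{i,t+1}=\Pi_{[0,c_i]}\Big(H_{i,t}+\frac{\epsilon c_i}{\Gamma_i}(a_{i,t}-\gamma_{i,t})\Big). \tag{7}
$$

Here $\Pi$ denotes projection, and $H_{d,t}=0$ if $h=0$. Let $\hat H_{i,t}$ be the value of the queue at the start of the block containing $t$.

The battery queue is updated once per block $I_k$:

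$$
Z_0=0,\qquad Z_{k+1}=\Big[Z_k-\sum_{t\in I_k}x_t\Big]^+ .
$$

### C. Real-Time Algorithm

Assume $B>2nU$, and put $V=(B-2nU)/P$. Define

$$
f_t=P_tE_t+e(x_t)+\hat H_{u,t}|x_t|+\hat H_{d,t}d_t .
$$

**Algorithm 1.** At the start of each block $I_k$:

1. *Planning.* Among relaxed plans for $I_k$ that respect the cuts, solve
$$\textbf{P2:}\quad\min\ \sum_{t\in I_k}f_t+\frac{Z_{k+1}^2}{2V}.$$
2. *Load scheduling.* In slot $t\in I_k$, use the delay $\tilde d_t=\min\{d_t,\ T_od^{\max}-\sum_{\tau<t}\tilde d_\tau\}$.
3. *Storage control.* In slot $t\in I_k$, use the flow (6) with $b=B$ and $\beta_t=B_t-B_{\min}$.
4. *Queue update.* Update $Z$, $H_u$ and $H_d$ with the planned values.

P2 has a minimizer, since its objective is lower semicontinuous on a nonempty compact set.

**Proposition 1.** *The executed plan is feasible for P1. In terms of the planned values, its cost satisfies*

$$
u\le\frac1{T_o}\sum_t\big(P_tE_t+e(x_t)\big)+F_u(\bar a_u)+F_d(\bar a_d)+\frac{P(B_{\max}-B_0)}{T_o}. \tag{8}
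$$

*Proof:* See Appendix B.

### D. Discussions

The algorithm does not use $T$. For $q=1$, it defers no load, and P2 is a scalar piecewise quadratic problem that can be solved in constant time. For $q\ge2$, P2 is a mixed-integer problem over at most $w+1$ slots, and we make no claim about its running time. If $B>2nU$ fails because $w$ is large, one can use a shorter forecast.

## V. Performance Analysis

### A. Algorithm Performance

Let $\Psi=0$ if $h=0$. Otherwise, let

$$
\Psi=\tfrac32\kappa+P\bar L(\theta_R+\theta_D),\qquad
\theta_R=\min\Big\{1,\frac{4h\bar L}{R}\Big\},\qquad
\theta_D=\min\Big\{1,\frac{3\bar L}{2D}\Big\}.
$$

**Theorem 1.** *Assume A1–A3 and $B>2nU$. For every input and every $T$ dividing $T_o$, Algorithm 1 satisfies*

$$
u-u_T^{\rm LA}\le\frac{2PU(2TU+7h\bar L)}{B-2nU}+\frac{\Psi}{q}
+\frac{P(B_{\max}-B_0)}{T_o}+(c_u\Gamma_u+c_dh)\Big(\frac1{2\epsilon T_o}+\epsilon(T+n)\Big). \tag{9}
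$$

*The following refinements hold.*

1. *If $R\ge S_t+E_{\max}$ for all $t$, then $\theta_R$ may be replaced by $0$.*
2. *If $q=1$ and $D\ge\bar L$, then $\theta_D$ may be replaced by $0$.*
3. *If $h=0$, the first term may be replaced by $\Gamma_u^2(T+2)/(4V)$.*

*Proof:* See Appendix C.

*Remark:* With $\epsilon=T_o^{-1/2}$, the last two terms vanish as $T_o\to\infty$. For $h\ge1$, the inequality $w+1<4h(q+1)$ gives

$$
\frac1q\le\frac{9h}{h+w}. \tag{10}
$$

Thus the long-run gap tends to zero as $B\to\infty$ in each of three cases:

- No load is deferrable.
- The battery has no wear, refinements 1 and 2 apply, and $w=0$.
- $w\to\infty$ with $(w+1)U\le B/4$.

*Remark:* For $\Delta_u=0$, the constant $G$ of [1] is at least $\Gamma_u^2$, and the largest weight allowed there is at most our $V$. This gives the factor $(T+2)/(4T)$ claimed in Section I. The first term of (9) also improves on $GT/V$ in that it does not grow with the ratings once $D\ge\bar L$.

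### B. Lower Bounds

Fix the system parameters. Define the minimax long-run gap

$$
\mathcal G=\limsup_{M\to\infty}\ \inf_{\text{policies}}\ \sup_{\text{inputs}}\ \big(\mathbb E[u]-u_T^{\rm LA}\big).
$$

The infimum is over feasible randomized $w$-causal policies, which may know $T$. The supremum is over inputs satisfying A1–A3. Put $\Delta=P-P_{\min}$.

**Condition C.** The ratings are $R=D=\Gamma$. The costs are $C_u(a)=c_ua$ and $C_d=0$. Moreover, $d^{\max}\ge h$, $E_{\max}\ge\max\{\Gamma,(h+1)\bar L\}$, $\Delta>0$, and

$$
c_u+(C_{\rm rc}+C_{\rm dc})/U\le\Delta/4 .
$$

The last inequality keeps wear below the price range. Let $r=\lceil\Gamma/\bar L\rceil$.

**Theorem 2.** *Under Condition C, the following hold for every initial battery level.*

*(a) If $T\ge4(w+r)$ and $B\ge TU$, then*
$$\mathcal G\ge\frac{\Delta U^2T}{4000\,B}.$$

*(b) If $h\ge1$ and $T\ge2(h+w)$, then for every $B$,*
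$$\mathcal G\ge\frac{\kappa}{32}\cdot\frac h{h+w}.$$

*(c) If $h\ge1$ and $T\ge4(h+w)(h+r)/h$, then for every $B$,*
$$\mathcal G\ge\frac{\Delta\bar L}{128}\cdot\frac h{h+w}\cdot\frac h{h+r}.$$

*Proof:* See Appendix D.

**Corollary 1.** *Under Condition C with $\kappa>0$, no real-time policy attains the long-run bound of [1, Theorem 1] for all inputs when $B$ is large, even for $T=2$.*

*Proof:* Take $h=1$ and $w=0$ in Theorem 2(b). The gap is at least $\kappa/32$ for every $B$, whereas $GT/V\to0$ at the largest $V$ allowed in [1]. The comparison plan in Appendix D never uses the battery and keeps every load inside its frame. So the conclusion does not depend on the battery level at which a look-ahead frame starts. ∎

*Remark:* The per-slot problem of [1] accounts for the demand of a load only in its arrival slot. The chosen delay therefore does not minimize the drift terms of later slots. The proof in [1] nevertheless substitutes the look-ahead schedule into those terms.

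### C. Order Optimality

**Corollary 2.** *Assume Condition C, $\Delta\ge P/4$ and $B\ge TU$. If $h\ge1$ and $T\ge4(h+w)(h+r)/h$, then $\mathcal G$ is given by (1). If $h=0$ and $T\ge4(w+r)$, then $\mathcal G=\Theta(PU^2T/B)$. The implied constants are absolute, and Algorithm 1 attains these orders.*

*Proof:* Let $h\ge1$. The condition on $T$ implies $T\ge4(w+r)$ and $T\ge4(h+w)$. So all three parts of Theorem 2 apply, and their maximum is at least a third of their sum.

For the upper bound, $n\le w+1\le T/4$ gives $B-2nU\ge B/2$. The first term of (9) is then at most

$$
\frac{8PU^2T}{B}+\frac{28P\bar Lh}{T}\le\frac{8PU^2T}{B}+\frac{7P\bar Lh^2}{(h+w)(h+r)} .
$$

We also have $\theta_D\le\theta_R\le16h/(h+r)$. The last inequality is trivial for $r\le h$, and for $r>h$ it follows from $\Gamma/\bar L>r-1\ge(h+r)/4$. Now apply (10) and take $\epsilon=T_o^{-1/2}$.

For $h=0$, we again have $B-2nU\ge B/2$, and the claim follows from (9) and Theorem 2(a). ∎

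*Remark:* A battery can imitate a shifted load; see [15] for the converse emulation. The imitation costs wear and needs spare charging power, which explains the two terms in the inner bracket of (1). A forecast reduces how often imitation is needed, which explains the factor $h/(h+w)$.

## VI. Conclusion

We have shown that capacity alone does not close the gap to $T$-slot look-ahead when loads are deferrable. Under A1–A3 and a minimum capacity, we have given a deterministic algorithm with an explicit sample-path bound. In the regime of Corollary 2, this bound has the optimal dependence on capacity, frame length, deferral range, forecast length, wear and rating. We have not determined the sharp constants, the gap for shorter frames or unequal ratings, or the effect of forecast errors.

## Appendix A: Proof of Lemma 1

The first three claims follow from (6) and A3. Let $z_0=b$ and $z_{t+1}=\min\{b,z_t+x_t+o_t\}$. The drawdown assumption gives $z_t\ge0$. Put $\psi_t=[z_t-\beta_t]^+$ and $j_t=[\tilde L_t-L_t]^+$. In every slot,

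$$
z_{t+1}-\beta_{t+1}\le\psi_t+o_t+x_t-\tilde x_t,\qquad
[\tilde E_t-E_t]^+\le j_t+[\tilde x_t-x_t]^+ . \tag{11}
$$

We claim that $\psi_{t+1}+[\tilde E_t-E_t]^+\le\psi_t+o_t+j_t$. There are five cases, according to the term that attains the minimum in (6).

- If $\tilde x_t=x_t$, the claim follows from (11).
- If $x_t\ge0$ and $\tilde x_t=b-\beta_t$, then $\psi_{t+1}=0$ and $[\tilde E_t-E_t]^+\le j_t$.
- If $x_t\ge0$ and $\tilde x_t=E_{\max}+S_t-\tilde L_t$, then $\tilde E_t=E_{\max}\ge E_t$ and $0\le x_t-\tilde x_t\le j_t+E_t-E_{\max}$. Use the first inequality of (11).
- If $x_t<0$ and $\tilde x_t=-[\tilde L_t-S_t]^+$, then $\tilde E_t=0$ and $x_t-\tilde x_t\le0$.
- If $x_t<0$ and $\tilde x_t=-\beta_t$, then $\beta_{t+1}=0$, so $\psi_{t+1}=z_{t+1}-\beta_{t+1}$. Add the two inequalities of (11).

Summing the claim over $t$ and using $\psi_0=b-\beta_0$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

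A plan that respects the cuts has the same total demand in each block as the undelayed schedule. Hence

$$
\sum_{t\in I_k}[-x_t]^+\le|I_k|\,U . \tag{12}
$$

We show that $Z_k\le VP$ for all $k$. Suppose $Z_{k+1}>\max\{Z_k,VP\}$. Then $x_t<0$ for some $t\in I_k$. Raising this flow slightly is feasible by A3. It increases $f_t$ at rate at most $P$ and decreases the last term of P2 at rate $Z_{k+1}/V>P$. This contradicts optimality, and the bound follows by induction.

The net discharge over consecutive whole blocks is at most the increase of $Z$, hence at most $VP$. An interval contains at most two partial blocks. By (12), the drawdown of $x$ is therefore at most $VP+2nU=B$. Lemma 1 with $o=0$ gives (2) and (3), and step 2 enforces the average delay constraint.

Step 2 removes a total delay of exactly $T_o[\bar d-d^{\max}]^+$. Advancing a load by one slot raises the demand in one slot by its intensity, which is at most $\bar L$. So

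$$
\sum_t[\tilde L_t-L_t]^+\le\bar LT_o[\bar d-d^{\max}]^+ .
$$

Execution does not increase the entry, usage or delay costs. Lemma 1 bounds the additional purchases, and (8) follows. ∎

## Appendix C: Proof of Theorem 1

Let $(d,x)$ be the plan computed by Algorithm 1, and let $(d^*,x^*)$ attain $u_T^{\rm LA}$. For any relaxed plan, let $f$ denote $\sum_tf_t$, always evaluated with the queue values $\hat H$ from the run of the algorithm.

**Lemma 2.** *There is a relaxed plan $(d',x'')$ that respects the cuts, has drawdown at most $b=2TU+7h\bar L$, and satisfies*

$$
f(d',x'')\le f(d^*,x^*)+T_o\Psi/q .
$$

*Refinements 1 and 2 of Theorem 1 apply to $\Psi$.*

*Proof:* In one frame, $x^*$ discharges at most $\min\{TD,(T+h)\bar L\}\le TU+h\bar L$. By (5), its drawdown is at most $2TU+2h\bar L$. This settles the case $h=0$, so let $h\ge1$.

*Step 1: Resetting delays.* Obtain $d'$ from $d^*$ by setting to zero the delay of each load whose window is not inside one block. This does not increase the delay part of $f$. Let $L^*$ and $L'$ be the two demands, and put

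$$
\delta_t=L^*_t-L'_t,\qquad y_t=L_t^*+x_t^* .
$$

Then $y_t\ge0$ and $\sum_ty_t\le\bar LT_o$. By (4), the partial sums of $\delta$ lie in $[-h\bar L,0]$. Thus $\delta$ has drawdown at most $h\bar L$, and $\delta_t\le h\bar L$. By A1, $\delta_t\ge-\bar L$.

Keeping the intake $y_t$ would require the flow $y_t-L_t'=x_t^*+\delta_t$. Let $x'_t$ be its projection onto $[-D,R]$. Write

$$
x'_t=x_t^*+\delta_t-o_t+\sigma_t,
$$

where $o_t\ge0$ is the overflow above $R$ and $\sigma_t\ge0$ is the shortfall below $-D$. Since $x_t^*\in[-D,R]$,

$$
o_t\le[\delta_t]^+1\{y_t>R\},\qquad
\sigma_t\le[-\delta_t]^+1\{L'_t>D\},\qquad
|x'_t-x^*_t|=|\delta_t|-o_t-\sigma_t. \tag{13}
$$

The new intake is $y_t-o_t+\sigma_t$. It equals $R+L'_t$ when $o_t>0$, and $L'_t-D$ when $\sigma_t>0$. By A3, $(d',x')$ is a relaxed plan. Its purchase cost exceeds that of the benchmark by at most $P\sum_t\sigma_t$. Under refinement 1, $o=0$.

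We will move some overflow to other slots and call the rest *lost*. We prove three estimates:

(i) The entry and usage parts of $f$ increase by at most $3\kappa T_o/(2q)$.

(ii) $\sum_t\sigma_t\le\theta_D\bar LT_o/q$.

(iii) The lost overflow totals at most $\theta_R\bar LT_o/q$.

*Step 2: The case $q=1$.* Here $d'=0$, and all overflow is lost. The positive and negative parts of $\delta$ each sum to at most $\bar LT_o$. With (13), this gives (i).

If $D\ge\bar L$, then $\sigma=0$, which is refinement 2. Otherwise $\theta_D=1$. This gives (ii).

At most $\bar LT_o/R$ slots have $y_t>R$, and $o_t\le h\bar L$. So $\sum_to_t\le\bar LT_o\min\{1,h\bar L/R\}$, which gives (iii).

*Step 3: The case $q\ge2$.* If a deferrable load has a window that crosses a cut, then by A2 this window lies in the cell around the cut. So $\delta$ is supported on the chosen cells. On each of them it sums to zero, and its positive and negative parts each sum to at most $2h\bar L$. There are at most $T_o/(2hq)$ chosen cells.

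The demand $L'$ in a cell totals at most $3h\bar L$, so at most $3h\bar L/D$ of its slots have $L'_t>D$. By (13), the shortfall in the cell is at most $2h\bar L\theta_D$. This gives (ii).

Let $O\le2h\bar L$ be the overflow in a chosen cell. If $R<4h\bar L$, declare all overflow lost. Then $\theta_R=1$, and (iii) holds.

Now suppose $R\ge4h\bar L$ and $O>0$, so that $O\le R/2$. In each other cell of the period, pick a slot that minimizes $\pi_t$.

First suppose that one of these slots, $t'$, has $y_{t'}\le R/2$. Add $O$ to $x'_{t'}$. By the choice of the cut, $\pi_{t'}\le\pi_t$ for every overflow slot $t$. Also $\pi_t<\infty$ there, since $R<y_t\le S_t+E_{\max}$. The intake at $t'$ stays at most $R<S_{t'}+E_{\max}$, so the plan remains a relaxed plan.

By convexity of $\phi_{t'}$, this addition costs at most $\pi_{t'}O$. At each overflow slot, Step 1 lowered the intake by $o_t$ to a value of at least $R$, and so saved at least $\pi_to_t$. These savings pay for the addition. The bound $P\sum_t\sigma_t$ on the extra purchase cost therefore still holds.

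If there is no such slot $t'$, declare $O$ lost. In that case each of the $q$ cells contains a slot with $y_t>R/2$. Since $\sum_ty_t\le\bar LT_o$, this happens in at most $2\bar LT_o/(qR)$ periods. The lost overflow totals at most $4h\bar L^2T_o/(qR)$, which gives (iii).

In each period, the flows differ from $x^*$ in at most $2h+1\le3h$ slots. By (13), the differences total at most $4h\bar L$ in absolute value. The entry and usage parts of $f$ thus increase by at most $3h\kappa$ per period, which gives (i).

*Step 4: Replacing the lost energy.* Let $o'$ be the lost overflow. Then $x'+o'\ge x^*+\delta+\mu$, where $\mu$ records the moves of Step 3, and $\mu=0$ if $q=1$. In each period, $\mu$ sums to zero and its negative part sums to at most $2h\bar L$. So $\mu$ has drawdown at most $4h\bar L$, and $x'+o'$ has drawdown at most $b$.

Apply Lemma 1 to $(d',x')$ with $o'$, $\beta_0=b$ and $\tilde d=d'$. The resulting flow $x''$ has drawdown at most $b$. It has no larger entry or usage costs, and it adds at most $P\sum_to'_t$ in purchase cost. Together with (i)–(iii), this proves the lemma. ∎

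**Lemma 3.** *If a relaxed plan $(d',x'')$ respects the cuts and has drawdown at most $b$, then*

$$
f(d,x)\le f(d',x'')+2bUT_o/V .
$$

*Proof:* Let $X_k=\sum_{t\in I_k}x''_t$ for the blocks $k=0,\dots,K-1$. The restriction of $(d',x'')$ to $I_k$ is feasible for P2. Summing the optimality inequalities and using $Z_0=0$ gives

$$
f(d,x)-f(d',x'')\le\frac1{2V}\sum_k\Big(\big([Z_k-X_k]^+\big)^2-Z_k^2\Big). \tag{14}
$$

Let $Y_0=0$ and $Y_{k+1}=[Y_k-X_k]^+$. Then $Y_k\in[0,b]$, and $\xi_k=Y_{k+1}-Y_k\ge-X_k$. So the right side of (14) is at most $V^{-1}\sum_k(Z_k\xi_k+\xi_k^2/2)$.

Summation by parts gives

$$
\sum_kZ_k\xi_k=\sum_kY_{k+1}(Z_k-Z_{k+1})+Y_KZ_K
\le b\Big(\sum_k[Z_k-Z_{k+1}]^++Z_K\Big)=b\sum_k[Z_{k+1}-Z_k]^+ .
$$

By (12), this is at most $bUT_o$. Since $|\xi_k|\le b$ and $\sum_k\xi_k\ge0$, we also have $\sum_k\xi_k^2/2\le b\sum_k[\xi_k]^+$. This is at most $bUT_o$, by (12) applied to $x''$. ∎

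The next lemma is the usual analysis of online gradient ascent [16], applied to a dual variable as in [17]. We drop the index $i\in\{u,d\}$.

**Lemma 4.** *Let $a_t^*\in[0,\Gamma]$ have average $\bar a^*_m$ on frame $m$. Then*

$$
T_oF(\bar a)-T\sum_mF(\bar a_m^*)\le\sum_t\hat H_t(a_t-a_t^*)+c\Gamma\Big(\frac1{2\epsilon}+\epsilon(T+n)T_o\Big).
$$

*Proof:* The claim is trivial if $c\Gamma=0$. Otherwise put $\zeta=\epsilon c/\Gamma$. For any $\eta\in[0,c]$, (7) gives

$$
(H_{t+1}-\eta)^2\le(H_t-\eta)^2+2\zeta(H_t-\eta)(a_t-\gamma_t)+\zeta^2\Gamma^2 .
$$

Summing over $t$,

$$
\sum_t(\eta-H_t)(a_t-\gamma_t)\le\mathcal R:=c\Gamma\Big(\frac1{2\epsilon}+\frac{\epsilon T_o}2\Big).
$$

Take $\eta=c$ if $\bar a>\bar\gamma$, and $\eta=0$ otherwise. Then $F(\bar a)\le F(\bar\gamma)+\eta(\bar a-\bar\gamma)$. Let $m(t)$ be the frame containing $t$. Jensen's inequality and the definition of $\gamma_t$ give

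$$
T_oF(\bar a)\le\sum_t\big(F(\gamma_t)+H_t(a_t-\gamma_t)\big)+\mathcal R
\le T\sum_mF(\bar a_m^*)+\sum_tH_t(a_t-\bar a^*_{m(t)})+\mathcal R .
$$

The queue moves by at most $\epsilon c$ per slot. Since $a_t^*-\bar a_{m(t)}^*$ sums to zero on each frame, replacing $\bar a^*_{m(t)}$ by $a_t^*$ changes the sum by at most $\epsilon c\Gamma(T-1)T_o$. Replacing $H_t$ by $\hat H_t$ then changes it by at most $\epsilon c\Gamma(n-1)T_o$. ∎

We now prove the theorem. By (5), $F_d=\alpha C_d$ at each frame average of $d^*$. Apply Lemma 4 to $|x^*|$ and to $d^*$, and substitute in (8). This gives

$$
u-u_T^{\rm LA}\le\frac{f(d,x)-f(d^*,x^*)}{T_o}+\frac{P(B_{\max}-B_0)}{T_o}+(c_u\Gamma_u+c_dh)\Big(\frac1{2\epsilon T_o}+\epsilon(T+n)\Big).
$$

Lemmas 2 and 3 bound the first term by $2bU/V+\Psi/q$. This proves (9) and refinements 1 and 2.

For refinement 3, blocks are single slots, and we use (14) with $x''=x^*$. Its right side is at most $V^{-1}\sum_t(-Z_tx_t^*+\Gamma_u^2/2)$. Let $s$ be a median slot of a frame. By (5) and $|Z_{t+1}-Z_t|\le\Gamma_u$, the sum over that frame satisfies

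$$
-\sum Z_tx_t^*=\sum(Z_s-Z_t)x_t^*\le\Gamma_u^2\sum|t-s|\le\Gamma_u^2T^2/4 .
$$

The average per slot is therefore at most $\Gamma_u^2(T+2)/(4V)$. ∎

## Appendix D: Proof of Theorem 2

In each part we give a random input and bound the expected gap of an arbitrary deterministic policy. By averaging (Yao's principle), the bound holds for randomized policies on some fixed input. A3 holds automatically, since $L_t(d)\le(h+1)\bar L\le E_{\max}$.

Let $\ell=\Gamma/r$, so that $U/2\le\ell\le U$. Define

$$
\omega(x)=e(x)+c_u|x|,\qquad \omega_+=c_u+C_{\rm rc}/\Gamma,\qquad \omega_-=c_u+C_{\rm dc}/\ell .
$$

Condition C gives $\omega_++\omega_-\le\Delta/2$. Moreover,

$$
\omega(x)\ge\omega_+x\ \ (x\le\Gamma),\qquad \omega(x)\ge\omega_-|x|\ \ (-\ell\le x\le0), \tag{15}
$$

with equality at $x=\Gamma$ and $x=-\ell$, respectively. An *empty* slot has price $P$, no renewable output and no arrival.

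### 1) Part (a)

Put $j=\lfloor(T-w)/(r+1)\rfloor$ and $A=j\Gamma=jr\ell$. From $T\ge4(w+r)$ we get $j\ge3T/(16r)$. Hence $3TU/32\le A\le TU\le B$.

Take $N=\lceil2B/A\rceil+1$ equally spaced points in $[P_{\min}+\omega_+,\,P_{\min}+\omega_++\Delta/2]$, including the endpoints. The spacing is $\zeta=\Delta/(2(N-1))$. Let $v_0$ be uniform on these points. Let $v_m$ move up or down one point with equal probability, staying in place if the move would leave the range. Every $v_m$ is then uniform.

Frame $m$ has no renewable output and consists of the following slots, in order:

- $j$ *buying* slots, with price $v_m-\omega_+$ and no load;
- $w$ empty slots;
- $jr$ *selling* slots, with price $v_{m+1}+\omega_-$ and a non-deferrable one-slot load $\ell$;
- empty slots up to the end of the frame.

All prices lie in $[P_{\min},P]$. We measure costs relative to an idle battery.

If $v_{m+1}>v_m$, the benchmark can charge $\Gamma$ in each buying slot and discharge $\ell$ in each selling slot, which saves $A\zeta$. Otherwise it stays idle. Its expected saving per frame is

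$$
A\zeta\,\frac{N-1}{2N}=\frac{A\Delta}{4N}.
$$

For the policy, (15) shows that a flow $x_t$ costs at least $v_mx_t$ in the buying slots of frame $m$. It costs at least $v_{m+1}x_t$ in the other slots of that frame. Let $\beta_m\in[0,B]$ be the energy stored above $B_{\min}$ just after the buying slots. Summation by parts bounds the total saving by

$$
PB+\sum_m\beta_m(v_{m+1}-v_m).
$$

Because of the $w$ empty slots, $\beta_m$ is a function of $v_0,\dots,v_m$. The walk has positive drift only at the lowest point, where the drift is $\zeta/2$. So each summand has expectation at most $B\zeta/(2N)\le A\Delta/(8N)$.

Since $N\le4B/A$, the expected gap per slot is at least

$$
\frac{A\Delta}{8NT}-\frac{PB}{T_o}\ge\frac{A^2\Delta}{32BT}-\frac{PB}{T_o}\ge\frac{\Delta U^2T}{4000B}-\frac{PB}{T_o}.
$$

### 2) Common setup for parts (b) and (c)

Let $J=\lceil h/2\rceil$ and $\nu=\lceil w/J\rceil$. Then $2J-1\le h$ and $(\nu+2)J\le2(h+w)$.

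An *episode* begins with *segments* $0,\dots,\nu+1$ of $J$ slots each. A fair coin, independent across episodes, affects only segment $\nu+1$. Since $\nu J\ge w$, the actions of the policy in segment $0$ are independent of this coin.

If episodes have length $\Lambda\le T$, we place $\lfloor T/\Lambda\rfloor\ge T/(2\Lambda)$ of them in each frame and leave the remaining slots empty.

For a constant $v\in[0,P]$, define the reduced cost

$$
g_t=P_tE_t+\omega(x_t)-vx_t .
$$

The total cost of the policy is at least $\sum_tg_t-PB$, and $g_t\ge0$ in slots outside episodes. Suppose the expected reduced cost of an episode exceeds the expected cost of a benchmark plan for it by at least $\varrho$. Then

$$
\mathcal G\ge\varrho/(2\Lambda). \tag{16}
$$

### 3) Part (b)

Put

$$
v=P-c_u-\frac{C_{\rm dc}}{\bar L},\qquad p_0=P-c_u-\frac{C_{\rm dc}}{2\bar L},\qquad s_0=\frac{C_{\rm rc}}{2p_0},\qquad \chi=P\bar L-\kappa .
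$$

Condition C gives $p_0\ge P_{\min}$, $c_u\le v\le p_0$, $s_0\le\bar L$ and $\chi\ge0$. Also $p_0(\bar L-s_0)=\chi+\kappa/2$.

At the start of each of the segments $0,\dots,\nu$, a load arrives with intensity $\bar L$, duration $J$ and maximum delay $J$. Segment $0$ has price $p_0$ and output $s_0$ per slot. All other segments have price $P$. Segments $1,\dots,\nu$ are *sunny*, with output $\bar L$ per slot. According to the coin, segment $\nu+1$ is sunny or *dark*, with no output. Here $\Lambda=(\nu+2)J$.

If the last segment is sunny, the benchmark delays every load by $J$ and pays nothing. If it is dark, the benchmark delays nothing and pays $J(P\bar L-\kappa/2)$. It never uses the battery, and its expected cost is $JP\bar L/2-J\kappa/4$.

For the policy, write $\xi=L_t-S_t$, which is at most $\bar L$ in every slot.

- If $\xi\ge0$, then $g_t\ge P_t\xi$. For $x_t\ge0$ this follows from $P_t\ge v$. For $-\xi\le x_t<0$ it follows from $\omega(x_t)-vx_t\ge P|x_t|$.
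- If $\xi<0$, then $x_t\ge0$ and $g_t\ge\min\{0,\ C_{\rm rc}-(v-c_u)|\xi|\}$. This bound equals $-\chi$ for $|\xi|=\bar L$, and $0$ for $|\xi|=s_0$.

Hence, in a slot where $j$ loads are running,

$$
g_t\ge\begin{cases}j(\chi+\kappa/2)&\text{in segment }0,\\ (j-1)\chi+\kappa[j-1]^+&\text{in a sunny segment},\\ j(\chi+\kappa)&\text{in a dark segment}.\end{cases}
$$

The loads need $(\nu+1)J$ slots of service in total. Let $a$ of these fall in segment $0$. If the last segment is sunny, the reduced cost of the episode is at least $a\kappa/2$. If it is dark, segments $1,\dots,\nu$ contain the only $\nu J$ sunny slots. The reduced cost is then at least

$$
J\chi+a\kappa/2+(J-a)\kappa=JP\bar L-a\kappa/2 .
$$

As $a$ is independent of the coin, the expectation is at least $JP\bar L/2$. So we may take $\varrho=J\kappa/4\ge h\kappa/8$. With $\Lambda\le2(h+w)$, (16) proves part (b).

### 4) Part (c)

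Put $A=J\bar L$, $v=P-\omega_-$ and $v'=v-\omega_+$. Then $v'\ge P_{\min}+\Delta/2$. Let $t_i$ be the last slot of segment $i$.

In every slot of segment $i\le\nu$, a one-slot load $\bar L$ arrives whose window ends at $t_{i+1}$. These loads form *batch* $i$, of total energy $A$. The slots $t_i$ have the following inputs:

- At $t_0$, the output is $\Gamma$ and the price is $p_0=P_{\min}+\Delta/4$.
- At $t_1,\dots,t_\nu$, the output is $\Gamma+A$ and the price is $P$.
- At $t_{\nu+1}$, the output is $\Gamma$. The price $p_1$ is $P_{\min}$ or $P_{\min}+\Delta/2$, according to the coin.

All other slots of the episode have price $P$ and no output. The segments are followed by $(\nu+2)r$ *draining* slots, each with a non-deferrable one-slot load $\ell$. Thus

$$
\Lambda=(\nu+2)(J+r)\le4(h+w)(h+r)/h .
$$

The benchmark charges $\Gamma$ at every $t_i$ and discharges $\ell$ in every draining slot. It serves each batch $i$ at $t_i$ if $p_0<p_1$, and at $t_{i+1}$ otherwise. Its cost is $g^0+A\min\{p_0,p_1\}$, where

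$$
g^0=(\nu+2)\Gamma(\omega_++\omega_-)=(\nu+2)\Gamma(P-v') .
$$

The expectation of this cost is $g^0+A(p_0-\Delta/8)$.

For the policy, (15) gives $g_t\ge P\ell$ in each draining slot. In a segment slot other than the $t_i$, we have $g_t\ge vL_t\ge p_1L_t$. At a slot $t=t_i$, put $z=\Gamma-x_t\ge0$. Then (15) gives

$$
g_t\ge P_t[L_t-(S_t-\Gamma)-z]^++v'z-v'\Gamma\ \ge\ \min\{P_t,v'\}\,[L_t-(S_t-\Gamma)]^+-v'\Gamma .
$$

The constant terms in these bounds sum to $g^0$.

Let $a$ be the demand served at $t_0$. The batches total $(\nu+1)A$. The slots $t_1,\dots,t_\nu$ absorb at most $\nu A$ of this without adding to the bounds above. Each remaining unit outside $t_0$ adds at least $p_1$, because $p_1\le v'\le v$. So the reduced cost of the episode is at least

$$
g^0+p_0a+p_1(A-a).
$$

Since $a$ is independent of $p_1$ and $\mathbb E[p_1]=p_0$, its expectation is at least $g^0+p_0A$. So we may take $\varrho=A\Delta/8\ge h\bar L\Delta/16$, and (16) proves part (c). ∎
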